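\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Concentration of the Stationary Distribution and Diffusion on Lattices with a Small Density of Deleted Arcs, $d\ge 3$}
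\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replace each edge of $\Z^d$, or of the discrete torus, by two opposite arcs, and delete the arcs independently. We assume that $d\ge3$ and that the deletion probabilities, which may depend on the direction, are below a constant depending only on $d$. On the torus, we show that the stationary distribution of the random walk on the giant strongly connected component is close to uniform in the chi-squared norm, with a bound independent of the number $n$ of vertices. On $\Z^d$, we show that the walk on the infinite strongly connected component has an invariant density and satisfies a quenched invariance principle with a nondegenerate limit. The proofs combine a local perturbation bound with Talagrand's convex distance inequality. They need no symmetry, and they extend to i.i.d.\ weights which are close to a fixed positive vector with high probability and whose nonzero values are bounded above and below. Finally, for a small common deletion probability $q$, we show that the ratio of the largest to the smallest stationary probability is $n^{\Theta(1/\log(1/q))}$ with high probability.
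\end{abstract}

\section{Introduction}

On an undirected graph, the stationary distribution of the random walk is proportional to the degree. On a directed graph there is no local formula, and deleting a few arcs can change the stationary distribution by an exponential factor. Kenter \cite{Kenter} asked when, in a graph with independent random arcs, the stationary distribution $\phi$ is nevertheless close to the stationary distribution $\ol\phi$ of the expected graph. His bound is stated for expected degrees growing like a power of $n$, and it is inversely proportional to the singular gap $\sigma_2(\bI-\bP)$ of the transition matrix.

Precise answers are known for models without geometry. These include the directed Erd\H{o}s--R\'enyi graph \cite{CF}, sparse digraphs with given degrees \cite{ABP,BCS,CP}, and complete graphs with random weights \cite{CHR}. In these models the walk mixes quickly.

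We study the basic case of Kenter's model in which the degrees are bounded and the singular gap of the expected chain tends to zero: a lattice from which each arc is deleted with a small fixed probability. If opposite arcs are deleted together, this is ordinary bond percolation. There the stationary measure is explicit, and the walk on the infinite cluster converges to Brownian motion by work of Sidoravicius and Sznitman \cite{SS}, Berger and Biskup \cite{BB}, and Mathieu and Piatnitski \cite{MP}. If they are deleted independently, the walk has a random local drift and is neither reversible nor elliptic. Moreover, the graph contains arbitrarily long copies of a gambler's ruin chain, which is the obstruction pointed out in \cite{Kenter}.

The results we know for non-reversible walks in random environments do not cover this model. Bricmont and Kupiainen \cite{BK} proved diffusive behavior for $d\ge3$ by renormalization, assuming that the environment is an isotropic and uniformly small perturbation of the simple random walk. See \cite{SZ,Fehrman} for isotropic diffusions and their invariant measure, and \cite{BaurB} for exit laws under reflection symmetry. Invariant densities have also been constructed for balanced environments \cite{Lawler,BD}, for Dirichlet environments \cite{Sabot}, and under ballisticity conditions \cite{BCR}; a recent discussion is in \cite[Section 1.4.3]{Toth}. The invariance principles for non-elliptic walks in \cite{BD,BCDG,HS} use either balance or a direction in which the walk is driven.

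In this paper we treat all $d\ge3$ and all sufficiently small deletion probabilities. Theorem \ref{main1} bounds the distance from $\phi$ to $\ol\phi$ on the torus, uniformly in $n$. Theorem \ref{main2} gives an invariant density and a quenched invariance principle on $\Z^d$. To our knowledge, both are new even when all arcs have the same deletion probability. We prove them for weighted arcs, so that they also remove the isotropy assumption from the invariance principle of \cite{BK}.

The proof rests on the fact that an average of stationary flows is again a stationary flow. Talagrand's inequality places nearly every graph close to an average of graphs whose stationary distributions are well behaved near two given vertices. A deterministic bound transfers this behavior from the average to the graph itself. Translation invariance identifies the center of concentration, and a continuity argument shows that well-behaved graphs are in fact typical.

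Section \ref{pre} fixes notation and Section \ref{main} states the results. Sections \ref{geom}, \ref{cauchysec} and \ref{concen} contain the geometric, perturbative and probabilistic tools. The two theorems are proved in Sections \ref{proof1} and \ref{proof2}, and examples follow in Sections \ref{exGR} and \ref{exRE}.

\section{Preliminaries}\label{pre}

Fix $d\ge3$ and $\kappa\in(0,1]$. The letters $c$ and $C$ denote positive constants depending only on $d$ and $\kappa$, which may change from line to line. The vertex set is either $\Z^d$ or the torus $(\Z/N\Z)^d$, where $N\ge8$ and $n=N^d$. We write $|x-y|$ for the lattice distance, $B(x,r)$ for the corresponding ball, and $B(r)=B(0,r)$. The word \emph{connected} refers to the undirected lattice. An unmarked norm is the $2$-norm.

Let $U=\{\pm e_1,\dots,\pm e_d\}$. A \emph{configuration} $\omega$ assigns to each vertex $x$ a vector $\omega_x\in(\{0\}\cup[\kappa,1])^U$. Its weighted adjacency matrix is $\bA_{x,x+e}=\omega_x(e)$. An arc is \emph{open} if its weight is positive, and a directed path is open if all of its arcs are. Our hypothesis is
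\begin{equation}\label{H}
\begin{gathered}
\text{the vectors $\omega_x$ are i.i.d., and for some $w\in[\kappa,1]^U$,}\\
\PP\big(\|\omega_0-w\|_\infty>\eps\big)\le\eps .
\end{gathered}
\end{equation}
The main example is the $(0,1)$-matrix in which each arc $x\to x+e$ is deleted independently with probability $q_e\le q$. It satisfies \eqref{H} with $\kappa=1$, $w\equiv1$ and $\eps=2dq$. Throughout, $\eps>0$ is small in terms of $d$ and $\kappa$.

Such a graph has sinks, so we run the walk on its giant (or infinite) strongly connected component $\cC$. The transition matrix is
\[
\bP_{xy}=\frac{\bA_{xy}}{\sum_{z\in\cC}\bA_{xz}}\quad\text{for }x,y\in\cC,
\qquad \bP_{xy}=0\quad\text{otherwise}.
\]
Its nonzero entries are at least $\kappa/2d$. Objects belonging to a second configuration $\omega'$ carry a prime.

On the torus, $\phi$ is the stationary distribution of this walk, extended by zero outside $\cC$. The expected adjacency matrix is translation invariant, so $\ol\phi\equiv1/n$. The chi-squared norm is given by $\|f\|_{2,\ol\phi}^2=\sum_x f_x^2/\ol\phi_x$.

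On $\Z^d$, let $(X_k)$ be the walk started at $0$, and let $\PP_0=\PP(\,\cdot\mid0\in\cC)$. With the shifts $(\theta_x\omega)_y=\omega_{x+y}$, the \emph{environment chain} $\theta_{X_k}\omega$ has transition operator $\Pi\psi=\sum_{e\in U}\bP_{0e}\,\psi\circ\theta_e$.

Finally, for $p\ge2$ we put
\[
\Phi_p(y)=y^p+y^{-p}-2\qquad(y>0).
\]
This function is convex, and $\Phi_p(y)=\Phi_p(1/y)\ge(y-1)^2$.

\section{Main Results}\label{main}

\begin{thm}[Concentration of $\phi$, uniformly in $n$]\label{main1}
Let $d\ge3$ and $\kappa\in(0,1]$. There are $\eps_0,c>0$, depending only on $d$ and $\kappa$, with the following property. Assume \eqref{H} with $\eps\le\eps_0$, and put $p=c\log(1/\eps)$. For every $N\ge8$ there is an event $\cN$ of probability at least $1-\eps^{cN}$ on which the graph on the torus has a strongly connected component $\cC$ with $|\cC|\ge3n/4$, and
\begin{equation}\label{moment}
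\EE\big[\Phi_p(|\cC|\phi_x);\ \cN,\ x\in\cC\big]\le\eps^c\qquad\text{for every vertex }x.
\end{equation}
Moreover,
\begin{equation}\label{chisq}
\EE\big[\|\phi-\ol\phi\|_{2,\ol\phi}^2;\ \cN\big]\le\eps^c .
\end{equation}
\end{thm}

\begin{thm}[Invariant density and diffusion]\label{main2}
Let $d\ge3$ and $\kappa\in(0,1]$. There are $\eps_0,c>0$, depending only on $d$ and $\kappa$, such that if \eqref{H} holds with $\eps\le\eps_0$, then the graph on $\Z^d$ almost surely has a unique infinite strongly connected component $\cC$, and the following hold.
\begin{enumerate}
\item[(a)] The environment chain has a unique invariant probability measure of the form $\QQ=\varrho\,\PP_0$. It is ergodic and equivalent to $\PP_0$, and $\EE_0\Phi_p(\varrho)\le\eps^c$ for $p=c\log(1/\eps)$.
\item[(b)] There are a deterministic vector $v$ and a deterministic positive definite matrix $\Sigma$ such that, for $\PP_0$-almost every $\omega$, we have $X_k/k\to v$ almost surely, and
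\[
\Big(\frac{X_{\lfloor kt\rfloor}-\lfloor kt\rfloor v}{\sqrt k}\Big)_{t\ge0}
\]
converges in law to a Brownian motion with covariance $\Sigma$.
\end{enumerate}
\end{thm}

Neither statement involves a spectral or singular gap. Only finitely many moments appear in \eqref{moment}, and this cannot be avoided: Section \ref{exGR} shows that $\log(1/\eps)$ is the correct order for $p$. In particular, $\phi$ is close to $\ol\phi$ at most vertices but not at all of them. If all arcs have the same deletion probability, then symmetry gives $v=0$ and makes $\Sigma$ a multiple of the identity. In general we have no explicit formula for $v$. For walks in random environments it need not vanish even when the mean drift does \cite{BSZ}.

\section{Geometry of the Giant Component}\label{geom}

Call $x$ a \emph{defect} if $\|\omega_x-w\|_\infty>\eps$. Since $\eps<\kappa$, every arc leaving a non-defect is open. For a set $S$, let $S^+$ consist of the vertices within $\ell^\infty$-distance $1$ of $S$. A \emph{cluster} is a component of the set of defects under $*$-adjacency, in which vertices at $\ell^\infty$-distance $1$ are adjacent.

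We first work on $\Z^d$. For a finite cluster $\gamma$, let $\hat\gamma$ be the union of $\gamma$ and the finite connected components of its complement. A configuration is \emph{admissible} if all clusters are finite and each vertex lies in finitely many of the sets $\hat\gamma$. A \emph{hole} is a set $H=\hat\gamma$ which is maximal under inclusion. We write $\ol H=H\cup\gamma^+$ and call $\ol H\setminus H$ the \emph{shell} of $H$. A lattice path can enter or leave $H$ only through its shell. Let $\cO$ be the set of vertices lying in no hole. Every axis-parallel line which meets $\hat\gamma$ meets $\gamma$. Hence, using the Loomis--Whitney inequality,
\begin{equation}\label{size}
|H|\le|\gamma|^{d/(d-1)}\le|\gamma|^{3/2},\qquad |\ol H|\le C|\gamma|^{3/2},\qquad\diam\ol H\le2d|\gamma| .
\end{equation}

The first lemma is proved by the parity argument of Tim\'ar \cite{Timar}. Part (c) of the second is a directed version of a construction of Antal and Pisztora \cite{AP}.

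\begin{lem}\label{parity}
Let $\Lambda\subset\Z^d$ be connected and let $\Gamma^+\subset\Lambda$. If $y,z\in\Lambda\setminus\Gamma$ are joined by a lattice path avoiding $\Gamma$, then they are joined by a lattice path in $\Lambda\setminus\Gamma$.
\end{lem}

\begin{proof}
Let $Y$ be the component of $y$ in $\Lambda\setminus\Gamma$, and let $F$ be the set of edges between $Y$ and $\Z^d\setminus\Lambda$. An edge avoiding $\Gamma$ is in $F$ exactly when it has precisely one endpoint in $Y$. A unit square meeting $\Gamma$ lies in $\Lambda$ and has no edge in $F$. So every unit square, and therefore every closed path, uses an even number of edges of $F$. Close up the given path by a path from $z$ to $y$ in $\Lambda$, which uses none. The given path then crosses the boundary of $Y$ an even number of times, so $z\in Y$.
\end{proof}

\begin{lem}\label{holes}
Let $\omega$ be admissible.
\begin{enumerate}
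\item[(a)] The holes are disjoint, and their shells are connected subsets of $\cO$. The set $\cO$ lies in a strongly connected component $\cC$, which is the only infinite one.
\item[(b)] A vertex $x$ of a hole $H$ belongs to $\cC$ if and only if $\ol H$ contains open paths from $x$ to the shell and from the shell to $x$. In particular, $\cC\cap\ol H$ is strongly connected.
\item[(c)] Let $\pi$ be a lattice path between $x,y\in\cC$, and let $\Gamma$ be the union of the clusters meeting $\pi$. Then $\pi\cup\Gamma^+$ contains an open path from $x$ to $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Shells are connected by Lemma \ref{parity} with $\Gamma=\gamma$ and $\Lambda=\gamma^+$. Let $\gamma_1\ne\gamma_2$ be clusters. The set $\gamma_1^+$ is connected and avoids $\gamma_2$, so it lies either inside or outside $\hat\gamma_2$. In the first case $(\Z^d\setminus\hat\gamma_2)\cup\gamma_2^+$ is an infinite connected set avoiding $\gamma_1$, whence $\hat\gamma_1\subset\hat\gamma_2\setminus\gamma_2$. Thus if $\hat\gamma_1$ is a hole, then $\gamma_1^+$ meets no other $\hat\gamma_2$, and the shell lies in $\cO$. If $\hat\gamma_2$ is also a hole, then the connected set $\hat\gamma_1\cup\gamma_1^+$ avoids $\gamma_2$, and so it avoids $\hat\gamma_2$.

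Rerouting lattice paths along shells shows that $\cO$ is connected. It contains no defects, so it is strongly connected. It is infinite because holes are finite and a vertex lies in at most $3^d$ of the sets $\ol H$. Any other strongly connected component avoids all shells and therefore lies in one hole. This proves (a), and (b) follows.

For (c), put $\Lambda=\pi\cup\Gamma^+$. This set is connected, and $\Lambda\setminus\Gamma$ contains no defects. Take any open path from $x$ to $y$. Each of its excursions outside $\Lambda$ begins and ends in $\Lambda\setminus\Gamma$. By Lemma \ref{parity}, the excursion can be replaced by a path in $\Lambda\setminus\Gamma$, which is open.
\end{proof}

\begin{lem}[Locality of $\bP$]\label{local}
Let $\omega$ and $\omega'$ be admissible. Suppose that they agree at $x$, and on $\ol H$ for every hole $H$ of either configuration with $x\in\ol H$. Then $\bP$ and $\bP'$ have the same row at $x$.
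\end{lem}

\begin{proof}
Let $y$ be $x$ or a neighbor of $x$, and suppose that $y\in\cC'\setminus\cC$. Then $y$ lies in a hole $H$ of $\omega$, and $x\in\ol H$. As $\cC'\not\subset H$, there are $\omega'$-open paths in $\ol H$ from $y$ to the shell and from the shell to $y$. They are also $\omega$-open, so $y\in\cC$, a contradiction. By symmetry, $\cC$ and $\cC'$ agree at $x$ and at its neighbors.
\end{proof}

On the torus, we define
\[
\cN=\Big\{\text{every cluster has at most $N/4$ vertices, and }\sum_\gamma|\gamma|^2\le n/4\Big\}.
\]
The periodic lift of a configuration in $\cN$ is admissible, and each $\ol H$ lies in a cube with at most $N/2$ vertices on a side. Hence the definitions above and Lemmas \ref{holes} and \ref{local} pass to the torus. There $\cC$ is the giant component, since $|\cC|\ge|\cO|\ge3n/4$ by \eqref{size}.

\section{A Local Cauchy Property}\label{cauchysec}

In \cite{Kenter}, a Cauchy property is a statement that an almost stationary vector is close to the stationary one. In this section we prove such a statement for the ratio of two entries. It uses the isoperimetry of the lattice in place of the singular gap.

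We work on the torus. Put $h(x)=|\cC|\phi_x$ if $\cN$ holds and $x\in\cC$, and put $h(x)=1$ otherwise. Let
\[
\delta=\frac1{100d},\qquad R_0=\eps^{-1/(4d)},\qquad\eta=R_0^{-1/10}.
\]
Given a vertex $a$, call a cluster $\gamma$ \emph{small} if $\dist(a,\gamma)\ge R_0|\gamma|^{1/\delta}$, and \emph{large} otherwise. A hole $\hat\gamma$ is small or large according as $\gamma$ is. By \eqref{size}, if $H$ is small and $x\in\ol H$, then
\begin{equation}\label{small}
|x-a|\ge R_0/2\qquad\text{and}\qquad\diam\ol H\le2d\,|x-a|^\delta .
\end{equation}
Let $Z_a$ be the total number of vertices in large clusters. The set of configurations which are well behaved near $a$ is
\[
\cG_a=\cN\cap\{Z_a=0\}\cap\big\{\max\big(h(x),h(x)^{-1}\big)\le2(1+|x-a|)^\delta\text{ for all }x\big\}.
\]

\begin{prop}\label{cauchy}
Let $\nu$ be a finitely supported probability measure on $\cG_a\cap\cG_b$, and let $g=\int h\,d\nu$. Let $\omega'\in\cN$ with $a,b\in\cC'$, and put $\rho(x)=\nu\{\omega:\omega_x\ne\omega'_x\}$. Then
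\[
\Big|\log\frac{h'(a)}{h'(b)}-\log\frac{g(a)}{g(b)}\Big|\le C\big(Z'_a+Z'_b+\eta\|\rho\|\big).
\]
\end{prop}

No bound on $h'$ is assumed. The proof is a level set argument in the spirit of Stampacchia \cite{Stamp}. We use only the component of each level set which contains $a$. A component with $V$ vertices stays within distance $V$ of $a$, where $g$ is controlled up to a factor of order $V^\delta$.

Write $Z=Z'_a$ and $u=\log(h'/g)$. Let $\cL$ be the union of the sets $\ol H$ over the large holes of $\omega'$, so that $|\cL|\le CZ^{3/2}$. Let $S_t$ be the connected component of $a$ in $\{x\in\cC':u(x)>t\}$, which is empty if $t\ge u(a)$. For $0<V\le n/2$ put
\[
\tau(V)=\sup\{t:|S_t|>V\}.
\]
Then $\tau$ is finite and nonincreasing, and $\tau(V)=u(a)$ for $V<1$.

\begin{lem}[Large level sets]\label{largesets}
There is a constant $C_1\ge1$ such that, whenever $\max(1,C_1Z^{9/4})\le V\le n/2$,
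\[
\tau(V/2)-\tau(V)\le CV^{-1/4}Z^{3/2}+CV^{-1/10}\eta_V\|\rho\|,
\]
where $\eta_V=\eps+\one\{V\ge cR_0\}$.
\end{lem}

\begin{proof}
Put $\Delta=\tau(V/2)-\tau(V)$ and $\ell=V^\delta$. We may assume $\Delta>0$. On $\cC'$ define
\[
f=\int_{\tau(V)}^{\tau(V/2)}\one_{S_t}\,dt .
\]
Then $0\le f\le\Delta$, with $f=\Delta$ at more than $V/2$ vertices. The support of $f$ in $\cC'$ is connected, contains $a$, and has at most $V$ vertices. For each hole $H$ of $\omega'$, extend $f$ to $H\setminus\cC'$ by the value $\min_{\ol H\cap\cC'}f$ if $H$ is small, and by $0$ if $H$ is large. By \eqref{small}, the support of $f$ together with its neighbors has at most $C\ell^dV$ vertices and lies in $B(a,CV)$. On this ball, $g$ and the functions $h$ being averaged lie between $c/\ell$ and $C\ell$. Set
\begin{gather*}
\cR=\sum_{x,y}g(x)\bP'_{xy}\big(f(x)-f(y)\big),\qquad
\cD=\sum_{x,y:\,\bP'_{xy}>0}\big(f(x)-f(y)\big)_+^2,\\
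J^2=\sum_{x\notin\cL}\ \sum_{y:\,|y-x|=1}\big(f(x)-f(y)\big)^2 .
\end{gather*}
We prove four inequalities between these quantities.

\emph{Step 1: balance of flow.} The stationary flow $h'(x)\bP'_{xy}$ into $S_t$ equals the flow out of $S_t$. Since $e^{-t}h'=ge^{u-t}$, this can be written as
\begin{multline}\label{flux}
\sum_{x,y}g(x)\bP'_{xy}\big(e^{u(x)-t}-1\big)\big(\one_{S_t}(x)-\one_{S_t}(y)\big)\\
=-\sum_{x,y}g(x)\bP'_{xy}\big(\one_{S_t}(x)-\one_{S_t}(y)\big).
\end{multline}
Every term on the left is nonnegative, because $u>t$ on $S_t$ and $u\le t$ at its neighbors in $\cC'\setminus S_t$. Keep the terms with $x\in S_t$ and $y\notin S_t$, use $e^s-1\ge s$, and integrate over $\tau(V)<t<\tau(V/2)$. The sets $S_t$ are nested, so the values of $t$ kept for the arc $x\to y$ form an interval of length $(f(x)-f(y))_+$, lying below $u(x)$. The integral of $u(x)-t$ over this interval is at least half the square of its length. Therefore
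\begin{equation}\label{s1}
\cD\le C\ell\,|\cR| .
\end{equation}

\emph{Step 2: crossing small holes.} An edge counted in $J^2$ lies either in $\cO'$ or in $\ol H$ for a small hole $H$ of $\omega'$. In the first case it is open in both directions, so it is counted in $\cD$. In the second case we may suppose that $f$ is not identically zero on $\ol H$, so that $|\ol H|\le C\ell^d$. By Lemma \ref{holes}(b), some open path in $\ol H\cap\cC'$ leads from a maximum of $f$ on $\ol H$ to a minimum. Hence $(\osc_{\ol H}f)^2$ is at most $|\ol H|$ times the part of $\cD$ coming from arcs in $\ol H$. Each vertex lies in at most $3^d$ of the sets $\ol H$, so
\begin{equation}\label{s2}
J^2\le C\ell^{2d}\,\cD .
\end{equation}

\emph{Step 3: isoperimetry.} A subset $S$ of the torus with $|S|\le3n/4$ has at least $c|S|^{1-1/d}\ge c|S|^{2/3}$ boundary edges \cite{BL}. Since $f$ vanishes at $|\cC'|-V\ge n/4$ or more vertices, this applies to $\{f>s\}$ for $0<s<\Delta$ and gives at least $cV^{2/3}$ boundary edges. At most $CZ^{3/2}$ of them lie within $\cL$, which is at most half of them if $C_1$ is large. Integrating over $s$ and applying the Cauchy--Schwarz inequality gives $\Delta V^{2/3}\le C(\ell^dV)^{1/2}J$. That is,
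\begin{equation}\label{s3}
\Delta^2\le C\ell^dV^{-1/3}J^2 .
\end{equation}

\emph{Step 4: the residual.} For every $\omega\in\cN$, stationarity gives $\sum h(x)\bP_{xy}(f(x)-f(y))=0$. Averaging over $\nu$, we obtain
\[
\cR=\int\sum_{x,y}h(x)\big(\bP'_{xy}-\bP_{xy}\big)\big(f(x)-f(y)\big)\,d\nu(\omega).
\]
The terms with $x\in\cL$ contribute at most $C\ell Z^{3/2}\Delta$ in absolute value. Now let $x\in B(a,CV)\setminus\cL$. If $x$ lies in no set $\ol H$ of either configuration, then
\[
|\bP'_{xy}-\bP_{xy}|\le C\eps\,\one\{\omega_x\ne\omega'_x\}.
\]
Otherwise, all holes with $x\in\ol H$ are small, because $x\notin\cL$ and $Z_a(\omega)=0$. Then $V\ge cR_0$ by \eqref{small}, and Lemma \ref{local} gives
\[
|\bP'_{xy}-\bP_{xy}|\le\sum_{z\in B(x,C\ell)}\one\{\omega_z\ne\omega'_z\}.
\]
Integrating over $\nu$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{s4}
|\cR|\le C\ell Z^{3/2}\Delta+C\ell^{d+1}\eta_V\|\rho\|\,J .
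\end{equation}

From \eqref{s1}, \eqref{s2} and \eqref{s4} we get $J^2\le C\ell^{2d+2}Z^{3/2}\Delta+C\ell^{6d+4}\eta_V^2\|\rho\|^2$. Inserting this in \eqref{s3} and solving for $\Delta$ yields
\[
\Delta\le C\ell^{5d}\big(V^{-1/3}Z^{3/2}+V^{-1/6}\eta_V\|\rho\|\big).
\]
Since $\ell^{5d}=V^{1/20}$, the lemma follows.
\end{proof}

\begin{lem}[Small level sets]\label{smallsets}
If $V\le n/2$ and $V<\max(1,C_1Z^{9/4})$, then $u(a)-\tau(V)\le CZ$.
\end{lem}

\begin{proof}
If $Z=0$, then $V<1$ and $\tau(V)=u(a)$. Let $Z\ge1$ and $r=C_2Z^{9/10}$, where $C_2$ is a large constant. We claim that $\cC'\cap B(a,dr)$ has more than $V$ vertices. If $r\ge N/2$, it is all of $\cC'$. Otherwise $B(a,r)\setminus\cL$ has at least $cr^d$ vertices, and by \eqref{small} each is within distance $2dr^\delta\le r$ of $\cO'$. Thus
\[
|\cO'\cap B(a,2r)|\ge cr^{d(1-\delta)}\ge cr^{5/2}\ge C_1Z^{9/4}
\]
when $C_2$ is large, which proves the claim.

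Let $y\in\cC'\cap B(a,dr)$. A shortest lattice path from $a$ to $y$ meets at most $dr+1$ small clusters, each with at most $(dr)^\delta$ vertices. By Lemma \ref{holes}(c), there is an open path from $a$ to $y$ of length at most $Cr^{1+\delta}+CZ\le CZ$. Along an open arc $x\to z$ of $\cC'$, stationarity gives $h'(z)\ge(\kappa/2d)h'(x)$. Also $g(a)\ge1/2$, and $g\le2(1+CZ)^\delta$ on the path. So $u\ge u(a)-CZ$ on the union of these paths. This union is a connected subset of $\cC'$ which contains $a$ and has more than $V$ vertices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cauchy}]
Sum Lemma \ref{largesets} over those $V\in\{n/2,n/4,\dots\}$ to which it applies. The first terms add up to at most $CZ^{3/2-9/16}\le CZ$, and the second terms to at most $C\eta\|\rho\|$. With Lemma \ref{smallsets}, this gives $u(a)-\tau(n/2)\le C(Z'_a+\eta\|\rho\|)$. Hence more than $n/2$ vertices $x$ satisfy
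\[
u(x)\ge u(a)-C(Z'_a+\eta\|\rho\|).
\]

Now repeat the argument at $b$, taking for $S_t$ the component of $b$ in $\{x\in\cC':u(x)<t\}$, and $\tau(V)=\inf\{t:|S_t|>V\}$. The terms on the left of \eqref{flux} are then nonpositive. Keeping those with $x\notin S_t$ and $y\in S_t$ gives \eqref{s1}, with $(f(y)-f(x))_+$ in the definition of $\cD$. In Step 2 we use a path from a minimum to a maximum, and in Lemma \ref{smallsets} we use paths towards $b$. Nothing else changes, so more than $n/2$ vertices $x$ satisfy
\[
u(x)\le u(b)+C(Z'_b+\eta\|\rho\|).
\]
Some vertex satisfies both inequalities, which bounds $u(a)-u(b)$. Exchanging $a$ and $b$ completes the proof.
\end{proof}

\section{Concentration Inequalities}\label{concen}

The quantity $\|\rho\|$ in Proposition \ref{cauchy} is the one controlled by the following inequality.

\begin{lem}[Convex Distance Inequality {\cite[Theorem 4.1.1]{Tal}}]\label{tal}
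Let $\PP$ be a product measure on a finite product of finite sets, and let $\PP(\cA)>0$. Define
\[
D_\cA(\omega')^2=\min_\nu\sum_x\nu\{\omega:\omega_x\ne\omega'_x\}^2,
\]
where $\nu$ ranges over the probability measures on $\cA$. Then $\EE\exp(D_\cA^2/4)\le1/\PP(\cA)$.
\end{lem}

\begin{lem}[Bounds on Clusters]\label{peierls}
Assume \eqref{H} with $\eps$ small.
\begin{enumerate}
\item[(a)] For each vertex $x$ and $k\ge1$, the probability that $x\in\hat\gamma\cup\gamma^+$ for some finite cluster with $|\gamma|\ge k$ is at most $(C\eps)^k$. (On the torus, we count only clusters with $|\gamma|\le N/4$.) On $\Z^d$, almost every configuration is admissible.
\item[(b)] On the torus, $\PP(\cN)\ge1-\eps^{cN}$.
\item[(c)] On the torus, $\EE\,\eps^{-Z_a/2}\le1+C\eps^{1/4}$. In particular, $\PP(Z_a>0)\le C\eps^{1/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
A vertex lies in at most $C^k$ $*$-connected sets of size $k$, and such a set consists of defects with probability at most $\eps^k$. If $x\in\hat\gamma\cup\gamma^+$, then $\dist(x,\gamma)\le2d|\gamma|$. Part (a) follows by a union bound.

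Let $\psi\ge0$ be a function on the $*$-connected subsets $\Gamma$ of the torus. Expand the product $\prod_\gamma(1+(e^{\psi(\gamma)}-1))$ over the clusters. Since distinct clusters are disjoint,
\begin{equation}\label{expand}
\EE\exp\Big(\sum_\gamma\psi(\gamma)\Big)\le\exp\Big(\sum_\Gamma\eps^{|\Gamma|}\big(e^{\psi(\Gamma)}-1\big)\Big).
\end{equation}
Put $s=\frac12\log(1/\eps)$.

For (b), the probability of a cluster with more than $N/4$ vertices is at most $n(C\eps)^{N/4}$. Take $\psi(\Gamma)=s|\Gamma|^2/N$ if $|\Gamma|\le N/4$, and $\psi(\Gamma)=0$ otherwise. As $e^\psi-1\le\psi e^\psi$, the exponent on the right of \eqref{expand} is at most $(sn/N)\sum_kk^2(C\sqrt\eps)^k\le sn/(8N)$. By Markov's inequality, the sum of $|\gamma|^2$ over these clusters exceeds $n/4$ with probability at most $e^{-sn/(8N)}$. This gives (b).

For (c), take $\psi(\Gamma)=s|\Gamma|$ if $\dist(a,\Gamma)<R_0|\Gamma|^{1/\delta}$, and $\psi(\Gamma)=0$ otherwise. There are at most $R_0^dC^k$ such sets of size $k$, so the exponent is at most $R_0^d\sum_k(C\sqrt\eps)^k\le C\eps^{1/4}$.
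\end{proof}

\section{Proof of Concentration}\label{proof1}

We may assume that the law of $\omega_0$ has finite support. Indeed, we can round the vectors $\omega_x$ to finitely many values without changing the open arcs or the defects. Then $\cN$ and $\cC$ are unchanged, $\phi$ converges as the rounding becomes finer, and Fatou's lemma applies. By translation invariance, $\PP(\cG_a)$ does not depend on $a$.

\begin{lem}\label{boot}
There are constants $c_0,c>0$ such that the following holds for small $\eps$, with $p=c_0\log(1/\eps)$. If $\PP(\cG_a)\ge7/8$, then $\EE\,\Phi_p(h(a))\le\eps^c$ and $\PP(\cG_a)\ge15/16$.
\end{lem}

\begin{proof}
Fix vertices $a$ and $b$. Put $F=\log(h(a)/h(b))$, and let $m$ be a median of $F$ conditioned on $\cG_a\cap\cG_b$. The events
\[
\cA_-=\cG_a\cap\cG_b\cap\{F\le m\},\qquad\cA_+=\cG_a\cap\cG_b\cap\{F\ge m\}
\]
have probability at least $3/8$. By Lemma \ref{tal}, $D=\max(D_{\cA_-},D_{\cA_+})$ satisfies $\EE e^{D^2/4}\le6$.

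The inequality $h(a)\le e^mh(b)$ is linear in $h$. So every measure $\nu$ on $\cA_-$ has $g(a)\le e^mg(b)$, and every measure on $\cA_+$ satisfies the reverse inequality. Applying Proposition \ref{cauchy} to the two minimizing measures, we find
\begin{equation}\label{twopoint}
|F-m|\le C(Z_a+Z_b+\eta D)\qquad\text{on }\cN\cap\{a,b\in\cC\}.
\end{equation}

Next we show that $m$ is small. Suppose that $m>\sqrt\eta$. On $\cN$, the condition $Z_a=0$ implies $a\in\cC$, by \eqref{small}. Thus \eqref{twopoint} and Lemma \ref{peierls} show that $F>0$ outside an event of probability at most $\eps^c$. Let $T(y)$ be $\log y$ truncated to $[-1,1]$. The difference $T(h(a))-T(h(b))$ has mean zero by translation invariance. It is always at least $-2$, it is nonnegative when $F>0$, and it equals $F\ge m$ on $\cA_+$. Hence $3m/8\le2\eps^c$. The case $m<-\sqrt\eta$ is symmetric. So in all cases $|m|\le\eps^c$, for a smaller $c$.

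Let $Y=|m|+C(Z_a+Z_b+\eta D)$ with the constant from \eqref{twopoint}, and choose $c_0$ so that $3Cc_0\le1/2$. H\"older's inequality and Lemma \ref{peierls}(c) give
\[
\EE e^{pY}\le e^{p|m|}\big(\EE\,\eps^{-Z_a/2}\big)^{2/3}\big(\EE e^{3Cp\eta D}\big)^{1/3}\le1+\eps^c .
\]
Since $\Phi_p(e^F)\le e^{p|F|}-1$, it follows that
\[
\EE\big[\Phi_p\big(h(b)/h(a)\big);\ \cN,\ a,b\in\cC\big]\le\eps^c .
\]
On $\cN\cap\{a\in\cC\}$, the number $1/h(a)$ is the average of $h(b)/h(a)$ over $b\in\cC$. Elsewhere $\Phi_p(h(a))=0$. Jensen's inequality and $|\cC|\ge n/2$ give $\EE\,\Phi_p(h(a))\le2\eps^c$, which is the first claim after decreasing $c$.

For small $\eps$ we have $p\delta\ge d+1$, so $\Phi_p(2(1+r)^\delta)\ge(1+r)^{d+1}$ for all $r\ge0$. By Markov's inequality,
\[
1-\PP(\cG_a)\le\eps^{cN}+C\eps^{1/4}+\eps^c\sum_x(1+|x-a|)^{-d-1}\le\frac1{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
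Fix $N$ and let $\mu$ be the law of $\omega_0$. For $s\in[0,1]$, let $\PP^s$ be the product measure with marginal $(1-s)\delta_w+s\mu$, where $\delta_w$ is the point mass at $w$. Each $\PP^s$ satisfies \eqref{H}. The function $s\mapsto\PP^s(\cG_a)$ is a polynomial. It equals $1$ at $s=0$, where there are no defects and $h\equiv1$. By Lemma \ref{boot}, it takes no value in $[7/8,15/16)$. Hence $\PP(\cG_a)\ge15/16$, and Lemma \ref{boot} gives \eqref{moment}. The bound on $\PP(\cN)$ is Lemma \ref{peierls}(b).

On $\cN$ we have
\[
(n\phi_x-1)^2\le C\,\Phi_p(h(x))+C(1-|\cC|/n)+\one\{x\notin\cC\}.
\]
Average over $x$, and use \eqref{moment} together with $\PP(\cN,\,x\notin\cC)\le\PP(Z_x>0)$. After decreasing $c$ and $\eps_0$, this proves \eqref{chisq}.
\end{proof}

\section{Proof of the Invariance Principle}\label{proof2}

We now work on $\Z^d$. The existence and uniqueness of $\cC$ follow from Lemmas \ref{holes} and \ref{peierls}(a), which also give $\PP(0\in\cC)\ge1/2$. We obtain the invariant density by periodization, as in \cite{Lawler,Sabot}.

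\begin{proof}[Proof of Theorem \ref{main2}(a)]
Periodize $\omega$ from the box $[-N/2,N/2)^d$, and let $h_N$, $\cC_N$ and $\bP^N$ be the resulting objects on the torus. Outside $\cN$, put $\cC_N=\emptyset$ and $\bP^N=0$. Then $\EE h_N(0)=1$ and $\EE\,\Phi_p(h_N(0))\le\eps^c$. Along a subsequence, $h_N(0)$ converges weakly in $L^2(\PP)$ to some $\varrho$. We have $\EE\varrho=1$, and $\EE\,\Phi_p(\varrho)\le\eps^c$ by convexity. In particular $\varrho>0$ almost surely.

By Lemmas \ref{local} and \ref{peierls}, the rows of $\bP^N$ and $\bP$ at $0$ agree with probability tending to $1$. It follows that $\varrho=1$ on $\{0\notin\cC\}$, so $\QQ=\varrho\,\PP_0$ is a probability measure. Let $\psi$ be bounded and depend on finitely many coordinates. For large $N$, translation invariance and stationarity on the torus give
\[
\EE\Big[h_N(0)\sum_e\bP^N_{0e}\,\psi\circ\theta_e\Big]=\EE\big[h_N(0)\psi;\ 0\in\cC_N\big].
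\]
In the limit this becomes $\EE_\QQ\Pi\psi=\EE_\QQ\psi$, so $\QQ$ is invariant. Equivalently, writing $\varrho(x)=\varrho(\theta_x\omega)$, almost surely
\begin{equation}\label{inv}
\sum_x\varrho(x)\bP_{xy}=\varrho(y)\qquad\text{for all }y\in\cC .
\end{equation}

By invariance, for $\psi\in L^2(\QQ)$,
\[
\cE(\psi):=\langle\psi,\psi-\Pi\psi\rangle_\QQ=\tfrac12\,\EE_\QQ\sum_e\bP_{0e}(\psi\circ\theta_e-\psi)^2 .
\]
If $\Pi\psi=\psi$, then $x\mapsto\psi(\theta_x\omega)$ is therefore constant on $\cC$. Its value is a shift-invariant function of $\omega$, and so is deterministic. Hence $\QQ$ is ergodic, which also implies uniqueness.
\end{proof}

Put $v=\EE_\QQ\sum_e\bP_{0e}\,e$. The ergodic theorem and the law of large numbers for martingales with bounded increments give $X_k/k\to v$. Fix a unit vector $\xi\in\mathbb R^d$, and for $0<\lambda<1$ define
\[
\alpha=\sum_e\bP_{0e}\,\xi\cdot(e-v),\qquad\chi_\lambda=\sum_{j\ge0}(1+\lambda)^{-j-1}\Pi^j\alpha .
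\]
Then $(1+\lambda)\chi_\lambda-\Pi\chi_\lambda=\alpha$, $|\chi_\lambda|\le2/\lambda$ and $\EE_\QQ\chi_\lambda=0$. We use the following theorem of Rassoul-Agha and Sepp\"al\"ainen, stated for our setting. It requires no ellipticity.

\begin{thm}[{\cite[Theorem 2]{RAS}}]\label{ras}
Let $\QQ$ be invariant and ergodic for the environment chain of a walk with bounded steps. Suppose that, for some $s<1/2$ and every $\xi$, we have $\|\sum_{j<k}\Pi^j\alpha\|_{L^2(\QQ)}=O(k^s)$. Then for $\QQ$-almost every $\omega$, the process in Theorem \ref{main2}(b) converges in law to a Brownian motion whose covariance is given by
\[
\xi\cdot\Sigma\xi=\lim_{\lambda\to0}\EE_\QQ\sum_e\bP_{0e}\big(\xi\cdot(e-v)-\alpha+\chi_\lambda\circ\theta_e-\Pi\chi_\lambda\big)^2 .
\]
\end{thm}

We check the hypothesis by resampling one vertex at a time, as Gloria and Otto do for reversible walks \cite{GO}. Write $\chi_\lambda(x)=\chi_\lambda(\theta_x\omega)$ for $x\in\cC$. For any $x\in\Z^d$, let $x_*$ be the nearest vertex of $\cC$, with ties broken lexicographically. We extend $\chi_\lambda$, and the functions $\psi$ below, from $\cC$ to $\Z^d$ by giving $x$ the value at $x_*$.

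\begin{lem}\label{variance}
If $\eps_0$ is small enough, then for all small $\lambda$,
\[
\lambda\|\chi_\lambda\|_{L^2(\QQ)}^2\le C\lambda^{1/10}\big(1+\cE(\chi_\lambda)\big).
\]
\end{lem}

\begin{proof}
Write $\chi=\chi_\lambda$, $R=\lambda^{-2}$ and $\ell=\lambda^{-\beta}$. The constant $\beta\in(0,1)$ depends only on $d$ and is chosen at the end. The letter $K$ denotes exponents which depend on $d$ but not on $\beta$.

Call $\omega$ \emph{regular} if every $\ol H$ meeting $B(3R)$ has diameter at most $\ell$, and $\ell^{-1}\le\varrho\le\ell$ on $B(3R)$. We take $\eps_0$ so small that $p\beta\ge4d+2$. By Lemma \ref{peierls}(a) and Theorem \ref{main2}(a),
\begin{equation}\label{irreg}
\PP(\omega\text{ is not regular})\le C\lambda^{2d+2}.
\end{equation}
Let $\omega$ be regular and $z\in B(2R)$. By Lemma \ref{holes}(c), any two vertices of $\cC\cap B(z,4\ell)$ are joined by an open path in $B(z,C\ell)$. So every function $\psi$ on $\cC$, extended as above, satisfies
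\begin{equation}\label{osc}
\big(\osc_{B(z,3\ell)}\psi\big)^2\le C\ell^K\sum_{x\in B(z,C\ell)}\sum_y\varrho(x)\bP_{xy}\big(\psi(x)-\psi(y)\big)^2 .
\end{equation}

\emph{Step 1: a bound on the Green function.} Let $\omega$ be regular, put $W=\cC\cap B(\ell)$, and let $\psi=\sum_{j\ge0}(1+\lambda)^{-j-1}\bP^j\one_W$ on $\cC$. We claim that
\begin{equation}\label{green}
\sum_{x\in B(R)}\psi(x)^2\le C\ell^K\lambda^{-4/5}.
\end{equation}
By \eqref{inv}, $\sum_\cC\varrho\psi=\lambda^{-1}\sum_W\varrho$, and hence $\sum_{B(R)}\psi\le C\ell^K/\lambda$. Multiplying $(1+\lambda)\psi-\bP\psi=\one_W$ by $\varrho\psi$ and summing over $\cC$ gives
\[
\tfrac12\sum_{x,y}\varrho(x)\bP_{xy}\big(\psi(x)-\psi(y)\big)^2\le\sum_W\varrho\psi\le C\ell^K\max_W\psi .
\]
Let $\zeta=(\psi-\lambda)_+\one_{B(2R)}$. For $R\le|x|\le2R$ we have $\psi(x)\le\lambda^{-1}(1+\lambda)^{2\ell-R}\le\lambda$, so $\zeta$ is supported in $B(R)$. Since $d\ge3$, the Sobolev inequality on $\Z^d$ gives $\|\zeta\|_6\le\|\zeta\|_{2d/(d-2)}\le C\|\nabla\zeta\|_2$. Together with \eqref{osc}, this yields
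\[
\|\zeta\|_6^2\le C\ell^K\max_W\psi\le C\ell^K(1+\|\zeta\|_6),
\]
so $\|\zeta\|_6\le C\ell^K$. Now \eqref{green} follows from $\|\zeta\|_2^2\le\|\zeta\|_1^{4/5}\|\zeta\|_6^{6/5}$ and from $\psi^2\le2\zeta^2+2\lambda\psi$ on $B(R)$.

\emph{Step 2: resampling.} The Efron--Stein inequality \cite{Steele} bounds the variance of a function of independent variables by half the sum of the mean square changes caused by resampling each variable. Apply it to $\chi(0)$, treating all coordinates outside $B(R)$ as one variable. Let $\omega'$ be $\omega$ resampled at $0$, and let $\omega''$ be $\omega$ resampled outside $B(R)$. By translation invariance,
\begin{equation}\label{es}
\Var_\PP\chi(0)\le\EE\big(\chi''(0)-\chi(0)\big)^2+\EE\sum_{x\in B(R)}\big(\chi'(x)-\chi(x)\big)^2 .
\end{equation}
By \eqref{irreg} and $|\chi|\le2/\lambda$, the event that one of the three configurations is not regular contributes at most $C$. Suppose that all are regular.

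By Lemma \ref{local}, $\bP$ and $\bP''$ have the same rows in $B(R-\ell)$. Hence $|\chi''(0)-\chi(0)|\le C\lambda^{-1}(1+\lambda)^{2\ell-R}\le1$.

By the same lemma, $\bP$ and $\bP'$ have the same rows outside $B(\ell)$. So on $\cC'$, the function $(1+\lambda-\bP')(\chi'-\chi)$ vanishes outside $B(\ell)$. Inside $B(\ell)$ its absolute value is at most $4+M$, where $M=\osc_{B(3\ell)}\chi$. Since $\chi'-\chi$ is bounded, it follows that $|\chi'-\chi|\le(4+M)\psi'$ on $\cC'$. For $2\ell<|x|\le R$, the vertex $x_*$ is the same in both configurations. Therefore
\[
|\chi'-\chi|\le(4+M)\psi'+M\one_{B(2\ell)}\qquad\text{on }B(R).
\]
By \eqref{osc}, $\EE[M^2;\ \omega\text{ regular}]\le C\ell^K\cE(\chi)$. Applying \eqref{green} to $\omega'$ and inserting these bounds in \eqref{es}, we obtain
\[
\Var_\PP\chi(0)\le C\ell^K\lambda^{-4/5}\big(1+\cE(\chi)\big).
\]

Finally, since $\EE_\QQ\chi=0$,
\[
\|\chi\|_{L^2(\QQ)}^2\le\EE_\QQ\big(\chi(0)-\EE\chi(0)\big)^2\le C\ell\Var_\PP\chi(0)+C\lambda^{-2}\,\EE[\varrho;\ \varrho>\ell].
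\]
The last term is at most $C\lambda^{-2}\ell^{1-p}\le C$. It remains to choose $\beta$ so that the total power of $\ell$ is at most $\lambda^{-1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}(b)]
As in \cite{MW}, the equation for $\chi_\lambda$ gives
\[
\cE(\chi_\lambda-\chi_{\lambda/2})=\big\langle\chi_\lambda-\chi_{\lambda/2},\tfrac\lambda2\chi_{\lambda/2}-\lambda\chi_\lambda\big\rangle_\QQ
\le\tfrac32\lambda\|\chi_\lambda\|_{L^2(\QQ)}\|\chi_{\lambda/2}\|_{L^2(\QQ)} .
\]
From now on let $\lambda=2^{-i}$, and put $a_i=(1+\cE(\chi_{2^{-i}}))^{1/2}$. Since $\cE^{1/2}$ is a seminorm, Lemma \ref{variance} gives
\[
|a_{i+1}-a_i|\le C2^{-i/20}(a_i+a_{i+1})
\]
for large $i$. Hence the sequence $(a_i)$ is bounded, and $\|\chi_\lambda\|_{L^2(\QQ)}=O(\lambda^{-9/20})$. Take $\lambda$ comparable to $1/k$ in the identity
\[
\sum_{j<k}\Pi^j\alpha=\chi_\lambda-\Pi^k\chi_\lambda+\lambda\sum_{j<k}\Pi^j\chi_\lambda .
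\]
This verifies the hypothesis of Theorem \ref{ras} with $s=9/20$. As $\QQ$ is equivalent to $\PP_0$, the invariance principle follows.

It remains to show that $\Sigma$ is positive definite. Since $\alpha+\Pi\chi_\lambda=(1+\lambda)\chi_\lambda$ and $\lambda\chi_\lambda\to0$ in $L^2(\QQ)$,
\[
\xi\cdot\Sigma\xi=\lim_{\lambda\to0}\EE_\QQ\sum_e\bP_{0e}\big(\xi\cdot(e-v)+\chi_\lambda(e)-\chi_\lambda(0)\big)^2 .
\]
Suppose that this is zero. Then, along a subsequence and almost surely, $\chi_\lambda(y)-\chi_\lambda(x)\to\xi\cdot(v-y+x)$ for every open arc $x\to y$ of $\cC$. Summing over a pair of opposite arcs gives $\xi\cdot v=0$. Summing along an open path then gives, for each $e\in U$,
\[
Y_\lambda:=\chi_\lambda(e_*)-\chi_\lambda(0_*)\longrightarrow-\xi\cdot(e_*-0_*).
\]
Under $\PP$, translation invariance shows that $Y_\lambda$ has mean $0$ and that the limit has mean $-\xi\cdot e$. If the $Y_\lambda$ are uniformly integrable, we get $\xi=0$, a contradiction.

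To check uniform integrability, let $T$ be the least radius such that $B(T)$ contains an open path from $0_*$ to $e_*$. It has exponential tails by Lemmas \ref{holes}(c) and \ref{peierls}(a). Put $G(x)^2=\sum_y\bP_{xy}(\chi_\lambda(x)-\chi_\lambda(y))^2$. Then $\EE\,G(0)^{3/2}\le(\EE\,\varrho\,G(0)^2)^{3/4}(\EE\varrho^{-3})^{1/4}$, which is bounded in $\lambda$. Since $|Y_\lambda|\le C\sum_{x\in B(T)}G(x)$, H\"older's inequality gives
\[
\|Y_\lambda\|_{L^{4/3}(\PP)}\le C\,\|G(0)\|_{L^{3/2}(\PP)}\sum_x\PP(T\ge|x|)^{1/12},
\]
which is bounded as well.
\end{proof}

\section{Example: Gambler's Ruin Inside the Lattice}\label{exGR}

A large torus with randomly deleted arcs contains gambler's ruin chains of logarithmic length. Theorem \ref{main1} shows that, up to a constant in the exponent, no other structure spreads out the stationary distribution more. Let $\phi_{max}$ and $\phi_{min}$ be the extreme values of $\phi$ on $\cC$.

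\begin{cor}\label{ratio}
Let $d\ge3$, and delete each arc of the torus independently with a fixed probability $0<q\le q_0(d)$. With probability tending to $1$ as $N\to\infty$,
\[
n^{c/\log(1/q)}\le\frac{\phi_{max}}{\phi_{min}}\le n^{C/\log(1/q)},
\]
where $c$ and $C$ depend only on $d$.
\end{cor}

\begin{proof}
Apply \eqref{moment} with $\eps=2dq$. By Markov's inequality, $h^p+h^{-p}\le n^2$ at every vertex with probability at least $1-3/n$. The ratio is then at most $n^{4/p}$, which is the upper bound.

For the lower bound, fix a vertex $z$ and put $x_i=z+ie_1$, $y_i=x_i+e_2$ and $L=\{x_i,y_i:1\le i\le k\}$. Consider the arcs whose tails are within $\ell^\infty$-distance $3$ of $L$. Say that there is a \emph{ladder} at $z$ if the open ones among them are exactly those with no endpoint in $L$, together with
\[
x_{i-1}\to x_i,\qquad x_i\to y_i,\qquad y_i\to y_{i-1}\qquad(1\le i\le k).
\]
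This has probability at least $q^{Ck}$. The defects of a ladder form one cluster $\gamma$. If $\hat\gamma$ is a hole, then $x_0,y_0\in\cC$, and hence $L\subset\cC$. In that case $\phi_{x_{i+1}}=\phi_{x_i}/2$ for $1\le i<k$, so $\phi_{max}/\phi_{min}\ge2^{k-1}$.

Take $k=\lfloor c\log n/\log(1/q)\rfloor$, with $c$ so small that $q^{Ck}\ge n^{-1/4}$. Call a ladder \emph{exposed} if it lies in $\hat\gamma_1$ for no other cluster $\gamma_1$ with $|\gamma_1|\le N^{1/3}$. By the union bound in Lemma \ref{peierls}(a), a ladder is exposed with conditional probability at least $1/2$. Whether there is an exposed ladder at $z$ depends only on the arcs within distance $CN^{1/3}$ of $z$. For large $N$ we therefore have at least $\sqrt n$ independent trials, and one of them succeeds with probability tending to $1$. Also, with probability tending to $1$, no cluster has more than $N^{1/3}$ vertices. The cluster of an exposed ladder then gives a hole.
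\end{proof}

The same argument shows that the moment in \eqref{moment} is unbounded in $N$ once $p$ is a sufficiently large multiple of $\log(1/q)$.

\section{Example: Elliptic Random Environments}\label{exRE}

If no weight vanishes, then $\cC=\Z^d$, and our model is the usual random walk in an i.i.d.\ random environment. Theorem \ref{main2} then takes the following form.

\begin{cor}
Let $d\ge3$, and consider a nearest-neighbor walk on $\Z^d$ with i.i.d.\ transition vectors whose entries are at least $\kappa>0$. Suppose that, with probability at least $1-\eps_0(d,\kappa)$, the transition vector is entrywise within $\eps_0(d,\kappa)$ of a fixed vector in $[\kappa,1]^U$. Then the environment chain has an invariant measure equivalent to $\PP$, the walk has a deterministic velocity, and it satisfies a quenched invariance principle with positive definite covariance.
\end{cor}

This includes all sufficiently small i.i.d.\ nearest-neighbor perturbations of the simple random walk, without the isotropy assumed in \cite{BK} or the reflection symmetry assumed in \cite{BaurB}. It also allows a small density of vertices with a strong drift.

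\section{Conclusion}

On lattices of dimension at least three, a small constant density of deleted arcs leaves the stationary distribution close to the expected one, however large the graph is, and leaves the walk diffusive. The dimension enters the concentration argument through the factor $V^{-1/3}$ in \eqref{s3}, which has no counterpart when $d=2$. The smallness of $\eps$ is used both for the geometry of the holes and to close the argument in Lemma \ref{boot}. We have not treated the planar case, the best exponent in \eqref{chisq}, or the rest of the supercritical phase. In view of Corollary \ref{ratio}, it would be interesting to know whether traps destroy the invariant density at some deletion probability for which an infinite strongly connected component still exists.

\end{document}
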